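# The VC-Dimension of Uncovered Regions: Tight Bounds for Every Coverage Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A point of $\mathbb R^d$ is *uncovered* by a dataset of $n$ tuples if fewer than $k$ tuples lie within Euclidean distance $\rho$ of it. We determine the VC-dimension of uncovered regions in $\mathbb R^d$, up to absolute constants, for all $n,d\ge2$ and $1\le k\le n$. With $j=n-k+1$, it is $\Theta(n\log(1+\min\{k,j\}))$ in the plane, $\Theta(n\log(1+j))$ in three dimensions, and $\Theta(dn\log n)$ for $d\ge4$. The first two cases are new.

For $k\le n/2$ and $k\to\infty$, we also find the leading constant in two settings. The dimension is $(1+o(1))n\log_2k$ in the plane, and $(d-1+o(1))n\log_2n$ for every fixed $d\ge2$ when $k=n^{1-o(1)}$.

## KEYWORDS

Data Coverage; VC-Dimension; Sample Complexity; Halving Lines

## 1 INTRODUCTION

A prediction deserves caution when the training data contains few examples resembling the query. Asudeh, Shahbazi, Jin and Jagadish [1] formalized this concern for continuous attributes and proposed to learn the region of such queries from labeled samples. The number of samples required is governed by the VC-dimension of that region. Their main theorem (Theorem 3 of [1]) states the bound
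$$O\big((d+1)\,n^{\lfloor d/2\rfloor}k^{\lceil d/2\rceil+1}\big).$$

Classical counting [3, 4] gives $O(dn\log n)$, and a result on unions of half-spaces [7] shows that this is tight for $d\ge4$. These results leave open dimensions two and three, where the threshold turns out to matter. They also leave the leading constant open in every dimension.

**Summary of contributions.** Write $j=n-k+1$. The symbol $\log$ denotes the base-two logarithm.

- In the plane, the VC-dimension is $\Theta(n\log(1+\min\{k,j\}))$ for every $k$. The bound in [1] is $O(nk^2)$. (§ 3)
- In three dimensions, it is $\Theta(n\log(1+j))$ for every $k$. In particular, the bound $O(nk^3)$ stated in [1] fails for constant $k$. Its proof adds the VC-dimensions of the pieces of a union, which can lose a logarithm. (§ 4)
- For fixed $d\ge2$, $k\le n/2$ and $k\to\infty$, we prove the lower bound $(d-1-o(1))n\log k$. It is asymptotically exact if $d=2$ or $k=n^{1-o(1)}$. (§ 5)

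## 2 PROBLEM DEFINITION

### 2.1 Data and Coverage Model

A dataset $\mathcal D$ is a multiset of $n\ge2$ points in $\mathbb R^d$. Its *uncovered region* is
$$\mathcal U(\mathcal D)=\{q\in\mathbb R^d:\ |\{t\in\mathcal D:\|t-q\|_2\le\rho\}|<k\}.$$
Let $V_d(n,k)$ be the VC-dimension of the family of these regions. By scaling, we take $\rho=1$.

In [1], tuples and queries are normalized to $[0,1]^d$. Our upper bounds hold there for every $\rho$. Our lower bounds use finite configurations, so they hold there once $\rho$ is small enough. For Theorems 5 and 7, any $\rho<1/2$ suffices: the queries lie arbitrarily close to one point, and the tuples lie within $(1+o(1))\rho$ of it.

### 2.2 Problem Formulation

Our problem is to determine $V_d(n,k)$. By [9, 15], learning the uncovered region with small error $\varepsilon$ and failure probability $\phi$, under a worst-case query distribution, takes $\Theta((V_d(n,k)+\log(1/\phi))/\varepsilon)$ samples.

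Define $W_d(n,k)$ in the same way, with half-spaces in place of balls. Consider a half-space $\{\langle u,x\rangle>b\}$ with $\|u\|=1$, and a finite set avoiding its boundary. After the set is shrunk by a small factor $\gamma$, the unit ball centered at $(1+\gamma b)u$ selects the same points. Together with complementation, this gives
$$V_d(n,k)\ \ge\ W_d(n,k)=W_d(n,j)\ \ge\ W_2(n,k).\tag{1}$$

We often pad a construction with *full* or *empty* ranges, which contain all or none of its points. With $k-1$ full ranges, being covered means lying in the union of the other $j$.

## 3 TWO DIMENSIONAL COVERAGE

### 3.1 Review: Counting Traces

We use three published facts.

- **Sauer–Shelah lemma.** A family of VC-dimension at most $v$ has at most $(em/v)^v$ traces on $m\ge v$ points.
- **Linear complexity.** For $r$ congruent balls in general position, there are $O(r)$ vertices and edges on the boundary of their union in $\mathbb R^2$ [18], and of their intersection in $\mathbb R^2$ or $\mathbb R^3$ [6, 16].
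- **Clarkson–Shor bound [6].** Suppose configurations are defined by $i=O(1)$ objects each, and any $r$ objects have $O(r)$ conflict-free configurations. Then $m$ objects have $O(m(s+1)^{i-1})$ configurations with at most $s$ conflicts.

**Lemma 1.** *Let $P\subset\mathbb R^d$ have $m$ points, and let $B$ range over unit balls.*

*(a) There are $O_d(m^d)$ sets $P\cap B$.*

*(b) If $d=2$, then $O(m(s+1))$ of them have size at most $s$.*

*(c) If $d\in\{2,3\}$, there are $O(m(s+1)^{d-1})$ sets $P\setminus B$ of size at most $s$.*

*Proof.* Enlarge the radius slightly and perturb $P$. The spheres around the points of $P$ are then in general position, and each original nonempty trace corresponds to a bounded open cell of their arrangement.

The lowest point of such a cell is a vertex, or a highest or lowest point of an intersection of $i<d$ spheres. There are $O_d(m^d)$ such points, each adjacent to at most $2^d$ cells. This proves (a).

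For (b), let such a point conflict with the balls containing it in their interior. For (c), let it conflict with the balls missing it. An edge carries at most two extreme points, so any $r$ balls have $O(r)$ conflict-free points. The Clarkson–Shor bound now applies. ∎

### 3.2 An Upper Bound Sensitive to the Threshold

**Lemma 2.** *Let $b\in\{1,2\}$. Let $\mathcal R$ be a family of subsets of an $m$-set $P$ with $O(m(s+1)^b)$ members of size at most $s$, for every $s$. Suppose that each $Z\subseteq P$ is the set of points lying in fewer than $r$ of some $R_1,\dots,R_n\in\mathcal R$. Then*
$$m\le n\big(b\log r+O(\log\log(r+3))\big).$$

*Proof.* Assume $m\ge2n$, and add $\emptyset$ to $\mathcal R$. Copies of a set beyond the $r$-th can be replaced by $\emptyset$, so we may assume that no nonempty set is used more than $r$ times.

Call $R$ *skewed* if $|R\cap Z|<|R|/4$. For a uniformly random $Z$, this has probability at most $e^{-|R|/8}$. Hence, for at least half of all $Z$, the skewed members of $\mathcal R$ have total size $O(m)$. Since $\sum_i|R_i\cap Z|\le rm$, each such $Z$ has a representation with $\sum_i|R_i|\le S:=Crm$, for a large constant $C$.

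Put $\lambda=e^{-n/S}$. Summation by parts gives $\sum_R\lambda^{|R|}\le G:=C'm(S/n)^b$, and we may take $G\ge2n$. With $z=n/G$, the number of $n$-element multisets of total size at most $S$ is at most
$$\lambda^{-S}z^{-n}\prod_{R\in\mathcal R}(1-z\lambda^{|R|})^{-1}\le(e^3G/n)^n .$$
This number is at least $2^{m-1}$. Therefore $m/n\le b\log r+(b+1)\log(m/n)+O(1)$, and the claim follows. ∎

A point is uncovered if it lies in fewer than $k$ balls. It is covered if it lies in fewer than $j$ of their complements. With $\kappa=\min\{k,j\}$, Lemmas 1 and 2 give
$$V_2(n,k)\le n\big(\log\kappa+O(\log\log(\kappa+3))\big),\qquad V_3(n,k)=O(n\log(j+1)).\tag{2}$$

### 3.3 A Matching Lower Bound

When $j$ is much smaller than $n$, almost every disk must contain almost every query. We therefore work with half-planes that all face upward.

A *halving vertex* of a set of nonvertical lines is a crossing of exactly two lines, with equally many lines above and below it. We adapt the classical recursion for halving lines [8, 12] so that these vertices have nearly integral abscissas.

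**Lemma 3.** *For $K\ge0$ and $0<\eta<1$, there are $2\cdot3^K$ nonvertical lines $f$ and sets $X_f\subseteq\{1,\dots,3^K-1\}$ such that $|X_f|\le K$ and $\sum_f|X_f|=K3^{K-1}$. For each $x\in X_f$, the line $f$ has a halving vertex whose abscissa differs from $x$ by less than $\eta$.*

*Proof.* For $K=0$, take any two lines. Given the arrangement for $K$, put $T=3^K$. The required conditions are open, so we may assume that its lines have distinct values at $0$ and at $T$.

Let $g_0(x)=x$, $g_1(x)=2T-x$ and $g_2(x)=0$. On $(iT,(i+1)T)$, the function $g_i$ is the strict median of the three. Form three copies of the arrangement, with lines $g_i(x)+\delta f(x-iT)$. For small $\delta$, the old halving vertices remain halving vertices, and we shift their sets $X_f$ by $iT$.

Near $x=T$, copies $0$ and $1$ cross above copy $2$. For $1\le a\le T$, the $a$-th lowest line of copy $0$ meets the $(T+1-a)$-th lowest line of copy $1$ at abscissa $T+O(\delta)$. Exactly $2T+(a-1)+(T-a)=3T-1$ lines pass below this crossing, so it is a halving vertex. Add $T$ to the sets of these $T$ lines of copy $0$. The new total is $3K3^{K-1}+T=(K+1)3^K$. ∎

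**Lemma 4.** *For large $K$ and $s=4\cdot18^K$, the sets of points lying above at least $s/2$ of $s$ lines shatter $\Omega(s\log s)$ points.*

*Proof.* Apply Lemma 3 with $\eta=2^{-K-2}$, and put $w=6^K$. Replace each line $f$ by $2w$ lines $f+\delta\ell$, with $\delta$ tiny, of two kinds:

- $w$ fixed *rulers* $\ell=4w+1,\dots,5w$;
- $w$ variable *data lines* $\ell(x)=ax+b$, with $a\in[2^{|X_f|}]$ and $b\in[2w]$.

For $x\in X_f$, let $C_{f,x}(z)$ count the data lines of $f$ with $\ell(x)\le z$. Their values at $x$ are integers in $[3w]$.

*Reading the counts.* Let $f'$ be the other line through the halving vertex belonging to $(f,x)$. For $z\in[3w]$ and $c\in[w]$, take the point at height $\delta(z+\frac12)$ above $f$ and $\delta(5w-c+\frac12)$ above $f'$. It tends to the vertex as $\delta\to0$. At the abscissa of the vertex, every data value of $f$ is within $1/4$ of its value at $x$. So the number of lines below our point is
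$$2w(3^K-1)+C_{f,x}(z)+(2w-c)=s/2+C_{f,x}(z)-c.$$
The point therefore tests whether $C_{f,x}(z)\ge c$.

*There are many counts.* Fix $f$, put $r=|X_f|$, and choose its $w$ data lines independently and uniformly. Call an unchosen candidate a *ghost* if it agrees with some chosen line at each $x\in X_f$.

Distinct lines agree at most once, so a ghost needs $r$ distinct witnesses. A given candidate is thus a ghost with probability at most $w^r(2w)^{-r}=2^{-r}$. The expected number of ghosts is at most $2w$, and at least half of the sequences have at most $4w$.

The functions $(C_{f,x})_{x\in X_f}$ of such a sequence are shared by at most $(5w)^w$ sequences. Hence the number of distinct tuples of functions is at least
$$\tfrac12(2w2^r)^w/(5w)^w\ge2^{(r-3)w}.$$

*Few tests suffice.* Cut $[3w]$ into intervals of length at most $B$, a large constant. The values of $C_{f,x}$ at their right endpoints have at most $\binom{w+\lceil3w/B\rceil}{w}\le2^{w/2}$ possibilities. Fix the most popular values for all $x\in X_f$. At least $2^{(r/2-3)w}$ tuples remain.

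If $C_{f,x}$ rises from $c_0$ to $c_1$ across an interval, use the tests with $z$ in that interval and $c_0<c\le c_1$. These tests determine $C_{f,x}$, and there are at most $Bw$ of them over all intervals.

Put $M=wK3^{K-1}$. Over all $f$, we have at most $BM$ test points and at least $2^{M/2-6w3^K}\ge2^{M/4}$ traces. By the Sauer–Shelah lemma, $\Omega(M)=\Omega(s\log s)$ of the points are shattered. ∎

**Theorem 5.** *For all $1\le k\le n$, both $V_2(n,k)$ and $W_2(n,k)$ are $\Theta(n\log(1+\min\{k,j\}))$.*

*Proof.* By (1) and (2), it suffices to bound $W_2(n,k)$ from below when $k\le j$. Unions of $j\ge n/2$ half-planes shatter $j$ points in convex position, which handles bounded $k$.

Otherwise, take the largest $s=4\cdot18^K\le k$ and make $\lfloor j/s\rfloor$ copies of Lemma 4. Map copy $i$ by
$$(x,y)\mapsto\big(i+\gamma x,\ i^2-2i(i+\gamma x)+\gamma^2y\big).$$
As $\gamma\to0$, its points approach $(i,-i^2)$, and its lines approach the tangent to $y=-x^2$ there. Its upper half-planes therefore miss all other copies.

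Add $k-s/2$ full half-planes. This uses at most $n$ half-planes and shatters $\Omega(j\log s)=\Omega(n\log k)$ points. ∎

## 4 MULTI-DIMENSIONAL COVERAGE

### 4.1 Unions of Unit Balls

We realize the dyadic set system of [20, 22] with balls of exactly equal radius.

**Lemma 6.** *Unions of $2^r$ unit balls in $\mathbb R^3$ shatter $r2^{r-1}$ points.*

*Proof.* For $u,v\in\{0,1\}^r$, put $\xi_u=\sum_iu_i\gamma^i$ and $\theta_v=\sum_iv_i2^{-i}$. Let $B_{u,v}$ be the unit ball centered at $(\xi_u,\cos\theta_v,\sin\theta_v)$.

For nonempty binary strings $\sigma,\tau$ of length at most $r$, put
$$\delta=\gamma^{|\sigma|+1/2},\qquad x=\delta+\sum_i\sigma_i\gamma^i.$$
Choose $\theta$ and $\omega\le1/4$ so that $|\theta_v-\theta|<\omega$ when $v$ extends $\tau$, and $|\theta_v-\theta|>\omega$ otherwise. With $\varrho=\delta^2/(2\cos\omega)$, let $q_{\sigma,\tau}=(x,\varrho\cos\theta,\varrho\sin\theta)$.

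Its squared distance from the center of $B_{u,v}$, minus one, is
$$(x-\xi_u)^2+\varrho^2-2\varrho\cos(\theta_v-\theta).$$
Divide by $\delta^2$ and let $\gamma\to0$. The limit is $1-\cos(\theta_v-\theta)/\cos\omega$ if $u$ extends $\sigma$, and $+\infty$ otherwise. For small $\gamma$, then, $q_{\sigma,\tau}\in B_{u,v}$ exactly when $u$ extends $\sigma$ and $v$ extends $\tau$.

We shatter the points $q_{\sigma0,\tau0}$ with $|\sigma|+|\tau|=r-1$, where $\sigma$ or $\tau$ may be empty. Use one ball for each $u$, and choose the strings $v$ one bit at a time. We maintain the invariant that, after $i$ bits, each pair of prefixes of lengths $r-i$ and $i$ belongs to exactly one ball.

For $|\sigma|=r-i-1$ and $|\tau|=i$, give opposite next bits to the balls belonging to $(\sigma0,\tau)$ and $(\sigma1,\tau)$. Either choice preserves the invariant. The point $q_{\sigma0,\tau0}$ is covered exactly when the first of these balls receives $0$, so each label can be set freely. ∎

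### 4.2 The VC-Dimension in Three or More Dimensions

**Theorem 7.** *For all $1\le k\le n$, with absolute implied constants,*
$$V_3(n,k)=\Theta(n\log(1+j)),\qquad V_d(n,k)=\Theta(dn\log n)\quad(d\ge4).$$
*Moreover, $V_d(n,k)\le n((d-1)\log n+O_d(\log\log(n+2)))$ for every $d\ge2$.*

*Proof.* For $d=3$, the upper bound is (2). If $j\le k$, the lower bound follows from (1) and Theorem 5. If $j>k$, it follows from Lemma 6 and $k-1$ full balls.

Suppose $m$ points are shattered and unit balls have $T$ traces on them. Counting multisets of traces gives
$$2^m\le\binom{T+n-1}{n}\le\big(e(T/n+1)\big)^n.$$
Balls have VC-dimension $d+1$, so $T\le(em/(d+1))^{d+1}$ when $m>d$. This gives $m=O(dn\log n)$. Using Lemma 1(a) instead gives the last assertion.

Finally, for $d\ge4$, unions of $r\ge2$ half-spaces have VC-dimension $\Omega(dr\log r)$ [7]. Apply (1) and padding with $r=\max\{k,j\}$. ∎

## 5 THE LEADING CONSTANT

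**Theorem 8.** *Fix $d\ge2$, and let $k\to\infty$ with $k\le n/2$. Then $V_d(n,k)\ge(d-1-o(1))n\log k$. Consequently,*
$$V_2(n,k)=(1+o(1))\,n\log k,$$
*and $V_d(n,k)=(d-1+o(1))\,n\log n$ if also $k=n^{1-o(1)}$.*

The consequences follow from (2) and Theorem 7. For the lower bound, the Sauer–Shelah lemma would lose a constant factor, so we realize every labeling of a random point set directly. We add half-spaces one at a time, steering the count at each point like a biased random walk.

### 5.1 The Construction

Fix $\epsilon>0$, small in terms of $d$, and let $s$ be a large even integer. Constants in $O(\epsilon)$ and $O(\epsilon^3)$ depend only on $d$; other constants may also depend on $\epsilon$. Put
$$L=\log s,\quad K=\lfloor s^\epsilon\rfloor,\quad Y=\lfloor s/(K^3L^2)\rfloor,\quad N=K^3Y,\quad\Gamma=s^{\epsilon^3}.$$
Let $A$ be the largest odd integer at most $Y/K^{d+3}$. For a sufficiently large $C=C(d)$, put
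$$\Delta=A^{d-1},\qquad\eta=\Delta^{-\epsilon},\qquad m=\lfloor(1-C\epsilon)s\log\Delta\rfloor.$$
Then $\log\Delta=(d-1-O(\epsilon))L$ and $m/N=\Theta(L^3)$. Also $K$ and $1/\eta$ both exceed $\Gamma^{2d+10}$.

Let $\Omega=[K]\times[Y]\times[K^3]$, so that $|\Omega|=KN$. Consider the integer polynomials $\ell(i)=a_0+a_1i+\dots+a_{d-1}i^{d-1}$ with $a_2,\dots,a_{d-1}\in[A]$ and $|a_1-z_\ell A|<A/2$ for some $z_\ell\in[K^3]$. The *curve* of $\ell$ consists of the points $(i,\ell(i),z_\ell)$ in $\Omega$.

Since $|\ell(i)-a_0|=O(Y/K)$, at most $2N\Delta$ polynomials have nonempty curves. Each point lies on exactly $\Delta$ curves. By interpolation, any $r\le d$ points lie on at most $A^{d-r}$ common curves.

A *segment* is a curve restricted to an interval of values of $i$. An *upper* half-space lies above the graph of an affine function of $x_1,\dots,x_{d-1}$. A *balanced sum* is a sum of terms $\pm1_H$, with each $H$ an upper half-space, that has equally many terms of each sign.

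**Lemma 9.** *One can place $\Omega$ in $\mathbb R^d$ so that each segment indicator $1_\sigma$ is a balanced sum of two terms. Moreover, there are vectors $\beta_\sigma\in\{0,1\}^{KY+1}$, with at most $K+1$ ones and last coordinate $1$, with the following property. For every integer vector $\mu$, the function $\sum_\sigma\mu(\sigma)1_\sigma$ on $\Omega$ is a balanced sum of at most $\|\mu\|_1+2\|\beta(\mu)\|_1$ terms, where $\beta(\mu)=\sum_\sigma\mu(\sigma)\beta_\sigma$.*

*Proof.* For $0<\delta\ll\gamma\ll1$, place $(i,y,z)$ at
$$\big(i-\delta z,\ i^2,\dots,i^{d-1},\ y-\delta(Az^2/2+\gamma i^2)\big).$$
Among integers $z$, the expression $a_1z-Az^2/2$ attains its maximum $M_\ell$ only at $z_\ell$.

Let the segment $\sigma$ of $\ell$ have interval $(\alpha,\alpha')$, where $\alpha,\alpha'\in\mathbb Z+\frac12$. Define $H_\sigma$ by
$$x_d-a_0-\sum_{r<d}a_rx_r-\delta\big(M_\ell+\gamma\alpha\alpha'-\gamma(\alpha+\alpha')x_1\big)>0.$$
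At $(i,y,z)$, the left side equals
$$y-\ell(i)+\delta\big(a_1z-Az^2/2-M_\ell-\gamma(i-\alpha)(i-\alpha')\big)+O(\delta^2).$$
Thus $1_{H_\sigma}=1[y>\ell(i)]+1_\sigma$ on $\Omega$. Subtracting the half-space with $\alpha=\alpha'$ proves the first claim.

The background term $1[y>\ell(i)]$ is a sum of functions $1[i=i',\ y\ge y']$, with at most one for each $i'$. Let the first $KY$ coordinates of $\beta_\sigma$ record which ones occur. For large $R$ and sufficiently small $\delta$, each such function is the difference of the half-spaces
$$x_d>y'-\tfrac12-R(x_1-i')\qquad\text{and}\qquad x_d>-R(x_1-i'-\tfrac12).$$
Use these to cancel the background in $\sum\mu(\sigma)1_{H_\sigma}$. The last coordinate of $\beta(\mu)$ is the imbalance of signs, which we remove with empty half-spaces. ∎

### 5.2 Reweighting Segments

For weights $\nu\ge0$ on segments, write $|\nu|$ for the total weight. Write $\nu[S]$ for the weight of the segments containing a set or point $S$.

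Let $\mathcal H$ be a fixed family of segments, those from the same curve being disjoint. Let $q_1,\dots,q_u$, with $u\le m$, be distinct random points of $\Omega$. Their joint law is arbitrary, except that no outcome has probability above $e^D(2/|\Omega|)^u$. Fix numbers $w_t\in[-\frac12,L^{10}]$.

Let $\pi_t$ be the conditional law of $q_t$ given the past. Call step $t$ *regular* if $\pi_t(q_t)\le\Gamma/|\Omega|$. Let $\pi'_t$ be the restriction of $\pi_t$ to the points of mass at most $\Gamma/|\Omega|$. Start with $\nu_0=1/\Delta$ on $\mathcal H$, and update
$$\nu_t(\sigma)=\nu_{t-1}(\sigma)\Big(1+w_t\big(1[t\text{ regular},\ q_t\in\sigma]-\pi'_t(\sigma)\big)\Big).$$
Once a weight reaches $\eta$, it is *frozen* and never updated again. Since $\pi'_t(\sigma)\le\Gamma/N$, each weight is a positive martingale. Let $\phi_t$ be the weight of the segments through $q_t$ that were frozen before step $t$.

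**Lemma 10.** *(a) The expected number of irregular steps is at most $(D+2u)/\ln\Gamma$.*

*(b) With probability $1-o(1)$, every regular step satisfies*
$$\nu_u[q_t]=\nu_0[q_t]+w_t(\nu_0[q_t]-\phi_t)+O(1/\Gamma),$$
*and every other point $q\in\Omega$ satisfies $\nu_u[q]=\nu_0[q]+O(1/\Gamma)$.*

*(c) If all $|w_t|\le1$, then $\|\beta(\nu_u)-\beta(\nu_0)\|_1\le s/\Gamma$ with probability $1-o(1)$.*

*Proof.* (a) We always have $\sum_t\ln(|\Omega|\pi_t(q_t))\le D+u\ln2$. The negative part of each term has expectation at most $1/e$, and each irregular term exceeds $\ln\Gamma$.

(b) Put $b_1=\Gamma$ and $b_r=\eta\Gamma^{2(d-r)+1}$ for $2\le r\le d$. Stop the process if some $r$-set $S$ has $\nu_t[S]>b_r$. This cannot happen for $r=d$, since a $d$-set lies in at most one segment, of weight at most $(1+L^{10})\eta$.

Fix $S$ with $r=|S|<d$. Let $h_t(q)$ be the unfrozen weight of the segments containing $S\cup\{q\}$ before step $t$. The increment of $\nu[S]$ is
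$$w_t\sum_q h_t(q)\big(1[t\text{ regular},\ q_t=q]-\pi'_t(q)\big).$$
Before stopping, $h_t(q)\le b_{r+1}$ for $q\notin S$, and $\sum_qh_t(q)\le Kb_r$. The terms with $q\notin S$ thus form a martingale with increments at most $L^{10}b_{r+1}$ and total conditional variance at most $L^{20}(m/N)\Gamma b_rb_{r+1}$.

Freedman's inequality [14] says that a martingale with increments at most $b$ and total conditional variance at most $v$ ever deviates by $x$ with probability at most $2\exp(-x^2/(2v+2bx/3))$. So our martingale stays within $L^{O(1)}\sqrt{\Gamma b_rb_{r+1}}$, except with probability $e^{-L^2}$. A union bound covers all $S$.

The terms with $q\in S$ contribute a total drift of at most $L^{O(1)}b_r\Gamma/K$. They also contribute at most $r$ jumps, each multiplying $\nu[S]$ by at most $1+L^{10}$.

For $r\ge2$, we have $\nu_0[S]\le1/A\le\eta$, and hence $\nu_t[S]\le L^{O(1)}(\eta+b_r\Gamma^{-1/2})<b_r$. For $r=1$, the martingale and the drift are both at most $\Gamma^{-2}$. The only possible jump occurs when $S=\{q_t\}$ and $t$ is regular, and it equals $w_t(\nu_{t-1}[q_t]-\phi_t)$. So the process never stops, and (b) follows.

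(c) Until stopping, $\beta(\nu_t)$ is a martingale whose increments have Euclidean norm at most $2\Gamma\sqrt{K+1}$. By orthogonality and Cauchy–Schwarz, its expected $\ell_1$ displacement is $O(\Gamma\sqrt{KY\cdot mK})=O(s\Gamma/\sqrt K)$. Markov's inequality finishes the proof. ∎

### 5.3 Two Properties of a Random Sample

Let $p_1,\dots,p_m$ be uniformly random distinct points of $\Omega$. Lemma 10 permits a very general law, so we can apply it after conditioning on the failure of a desired property.

**Lemma 11.** *With probability $1-o(1)$, the following holds for all $w^+,w^-\in[-\epsilon^3,\epsilon^3]^m$. Put $c_t=\max_\pm(w_t^\pm)^2$. There are weights $\nu^\pm\ge0$ on segments such that*

1. *$\nu^\pm[p_t]\le2$ for all $t$, and $\sum_t|\nu^\pm[p_t]-1-w_t^\pm|=O(m/\sqrt L)$;*
2. *$|\nu^+|+|\nu^-|\le(1+O(\epsilon))\sum_tc_t/\ln\Delta+O(s/L)$;*
3. *$\|\beta(\nu^+)-\beta(\nu^-)\|_1\le2s/\Gamma$.*

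*Proof.* By rounding toward zero, it suffices to treat vectors whose entries are multiples of $1/L$.

*Choosing segments.* For $J\subseteq[m]$, let $c(\sigma)$ be the sum of $c_t$ over $p_t\in\sigma$, and let $c_J(\sigma)$ be the same sum restricted to $t\in J$. Call $J$ *accurate* if every segment satisfies
$$c(\sigma)\le(1+\epsilon)c_J(\sigma)/\epsilon+\epsilon\ln\Delta.$$
Include each index in $J$ independently with probability $\epsilon$. Since $c_t\le\epsilon^6$, Chernoff's bound shows that a given segment violates this inequality with probability at most $\Delta^{-1/(8\epsilon^2)}$. There are at most $s^{d+1}$ segments. So, for any sample, $J$ is accurate with probability at least $1-1/s$.

Put $B=2\epsilon(1-8\epsilon)\ln\Delta$. Cut each curve greedily into segments with $c_J\le B$, all but the last having $c_J\ge B-1$. The resulting family $\mathcal H$ depends only on the positions indexed by $J$. It satisfies $\nu_0[q]=1$ for all $q$, and
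$$|\nu_0|\le\frac{\sum_{t\in J}c_t}{B-1}+2N.\tag{3}$$
Let $\tilde w_t^\pm=w_t^\pm/(1-\epsilon)$ for $t\notin J$, and $\tilde w_t^\pm=0$ for $t\in J$. If $J$ is accurate, then
$$\sum_{p_t\in\sigma}(\tilde w_t^\pm)^2\le2(1-4\epsilon)\ln\Delta\qquad(\sigma\in\mathcal H).\tag{4}$$

*Conditioning on failure.* Fix $w^\pm$ and $J$. Let $E$ be the event that $J$ is accurate but there are no weights $\nu^\pm$ satisfying
$$\max_t\nu^\pm[p_t]\le2,\qquad\sum_t|\nu^\pm[p_t]-1-\tilde w_t^\pm|\le\frac m{\sqrt L},\qquad\|\beta(\nu^\pm)-\beta(\nu_0)\|_1\le\frac s\Gamma.\tag{5}$$
We claim that $\Pr(E)\le e^{-D}$ for $D=mL^{1/4}$.

Suppose not. Fix the positions indexed by $J$ so that the conditional probability of $E$ still exceeds $e^{-D}$. This fixes $\mathcal H$. Conditioned on $E$, the remaining points have a law allowed in § 5.2. Run the reweighting once for each sign, with multipliers $\tilde w^\pm$. The expected number of irregular steps is $O(mL^{-3/4})$.

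To bound the frozen weight, fix $\sigma$ and write $M_t=\Delta\nu_t(\sigma)=M_{t-1}(1+y_t)$. The $y_t$ are martingale differences with $|y_t|\le2\epsilon^3$. By (4),
$$\sum_ty_t^2\le2(1-4\epsilon)\ln\Delta+m(\Gamma/N)^2.$$
Taylor expansion gives $(1+y)^{1+\epsilon}e^{-\alpha y^2}\le1+(1+\epsilon)y$ for $|y|\le2\epsilon^3$, with $\alpha=\epsilon(1+\epsilon)/2+O(\epsilon^3)$. Hence $M_t^{1+\epsilon}\exp(-\alpha\sum_{r\le t}y_r^2)$ is a supermartingale, and
$$\mathbb E M_u^{1+\epsilon}\le2\Delta^{\epsilon-3\epsilon^2+O(\epsilon^3)}.$$
A frozen segment has $M_u\ge\Delta^{1-\epsilon}$, so $\mathbb E[M_u1_{\rm frozen}]\le\Delta^{-\epsilon^2}$. Each point lies in $\Delta$ segments, and $\pi'_t\le\Gamma/|\Omega|$. It follows that
$$\mathbb E[\phi_t1_{t\text{ regular}}]\le\Gamma\Delta^{-\epsilon^2}\le1/\Gamma.$$
Lemma 10 and Markov's inequality now show that (5) holds with conditional probability $1-o(1)$. This contradicts the definition of $E$ and proves the claim.

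*Averaging.* There are $e^{O(m\log L)}$ choices of $(w^\pm,J)$. With probability $1-o(1)$, none of their events $E$ occurs. Average the weights in (5) over the random $J$, conditioned on accuracy. The average of $\tilde w_t^\pm$ is $w_t^\pm+O(1/s)$, which gives item 1. Item 3 follows from (5). Item 2 follows from (3) and the last coordinate of $\beta$. ∎

**Lemma 12.** *With probability $1-o(1)$, for every set $U$ of at least $m/L^3$ sample points, some segment contains at least $L^{0.99}$ points of $U$ and no other sample point.*

*Proof.* Cut $[K]$ into $O(m/N)$ intervals of length at most $KN/(8m)$. Call the resulting segments *pieces*.

For a fixed $q\in\Omega$, count the incidences between the pieces through $q$ and the sample points other than $q$. The mean is at most $\Delta/8$, and each sample point contributes at most $\Delta/A$. Chernoff's bound remains valid without replacement. So with probability $1-o(1)$, this count is at most $\Delta/2$ for every $q$. Call this event $E_0$.

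Fix an index set $U$ of size $u\ge m/L^3$. Suppose that, with probability above $e^{-u\sqrt L}$, the event $E_0$ holds and the conclusion fails for $U$. Fix the other points so that this remains true, and condition on this event.

Let $\mathcal H$ consist of the pieces avoiding those other points. Then $|\nu_0|=O(m)$, and $\nu_0[q_t]\ge1/2$ at every point $q_t$ of $U$. Run the reweighting with $w_t=L^{10}$.

Each segment contains fewer than $L^{0.99}$ points of $U$, so its weight is at most $s^{o(1)}/\Delta$ and it never freezes. By Lemma 10 and Markov's inequality, with positive probability both $\sum_t\nu_u[q_t]\ge uL^{10}/4$ and $|\nu_u|=O(m)$. But
$$\sum_t\nu_u[q_t]\le L^{0.99}|\nu_u|=O(mL),$$
which is a contradiction. Finally, $\sum_{u\ge m/L^3}\binom mue^{-u\sqrt L}=o(1)$. ∎

### 5.4 Realizing Every Labeling

Fix a sample with the properties in Lemmas 11 and 12.

**Lemma 13.** *For every $\lambda\in\{\pm1\}^m$, there is a balanced sum $F$ of $s$ terms with $\lambda_tF(p_t)\ge1$ for all $t$.*

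*Proof.* *An ideal walk.* Let $X$ be the walk on $\mathbb Z$ that starts at $0$ and jumps in each direction at rate one. Put
$$Q=L^{1/10},\qquad g(x)=\frac1{1+e^{-\epsilon^3x/2}},\qquad H(x,\tau)=\mathbb Eg(x+X_{Q-\tau}),$$
$$w^\pm(x,\tau)=\frac{H(x\pm1,\tau)}{H(x,\tau)}-1.$$
Consecutive values of $g$, and consecutive differences of $g$, have ratios within $e^{\pm\epsilon^3/2}$. The function $H$ inherits both properties. So $|w^\pm|\le\epsilon^3$ and $|w^+/w^-|=1+O(\epsilon^3)$. Write $c=\max_\pm(w^\pm)^2$.

The *ideal walk* $x(\tau)$ has jump rates $1+w^\pm$. It is the Doob transform of $X$, with path density $g(X_Q)/H(0,0)=2g(X_Q)$. Its relative entropy with respect to $X$ is therefore at most $\ln2$. This entropy also equals
$$\mathbb E\int_0^Q\sum_\pm\big[(1+w^\pm)\ln(1+w^\pm)-w^\pm\big]\,d\tau.$$
Using also $\max_x\Pr(X_Q=x)=O(Q^{-1/2})$, we obtain
$$\mathbb E\int_0^Qc\,d\tau\le(1+O(\epsilon^3))\ln2,\qquad\mathbb E(1-x(Q))_+=O(Q^{-1/2}).\tag{6}$$

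*Running all walks together.* Start with $\mu=0$, and put $x_t=\lambda_t\sum_{\sigma\ni p_t}\mu(\sigma)$. At time $\tau$, apply Lemma 11 to the numbers $w^\pm(x_t,\tau)$, exchanging the two when $\lambda_t=-1$. Increase $\mu(\sigma)$ by one at rate $\nu^+(\sigma)$, and decrease it by one at rate $\nu^-(\sigma)$. At every time, the jump rates of the $x_t$ differ from the ideal rates by $O(m/\sqrt L)$ in total.

Consider the ideal walk's expected future values of the two quantities in (6), as functions of its current state and time. The first lies in $[0,Q]$, and the second is within $O(Q)$ of $(1-x)_+$. Each thus changes by $O(Q)$ when $x$ changes by one. Apply Dynkin's formula to these functions. Summed over $t$, the actual expectations differ from the ideal ones by $O(Q^2m/\sqrt L)=O(mL^{-3/10})$.

By item 2 of Lemma 11, the expected number of jumps of $\mu$ is at most $(1+O(\epsilon))m/\log\Delta$. If $C$ is large enough, Markov's inequality gives $\|\mu\|_1\le(1-\epsilon)s$ at time $Q$ with probability at least $\epsilon/2$. Each of the following also holds at time $Q$ with probability $1-o(1)$:

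- The total deficit $\sum_t(1-x_t)_+$ is at most $mL^{-1/25}$, since its expectation is $O(mL^{-1/20})$.
- All $|x_t|\le L$, since each $x_t$ jumps at rate at most $4$.
- $\|\beta(\mu)\|_1=o(s)$. The drift is at most $2Qs/\Gamma$. The martingale part has expected squared Euclidean norm $O(Ks)$, and hence expected $\ell_1$ norm $O(s/\sqrt K)$.

Fix an outcome with all four properties. Lemma 9 gives a balanced sum of at most $(1-\epsilon+o(1))s$ terms.

*Removing the deficit.* While at least $m/L^3$ points with the same label have a deficit, apply Lemma 12 to them and add the resulting segment with the sign of that label. This costs two terms, lowers the total deficit by at least $L^{0.99}$, and changes no other sample point. These steps use $O(mL^{-1.03})=o(s)$ terms.

The remaining deficit is $O(m/L^2)=o(s)$. Remove it with one-point segments, and pad with empty half-spaces of both signs. ∎

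*Proof of Theorem 8.* Compress the last coordinate so that all the half-spaces in Lemma 13 have normals close to the last unit vector $e_d$. Replace each negative term by the complementary half-space, and pass to balls as in § 2.2.

We obtain an arbitrarily small set of $m$ points near the origin. For each labeling, there are $s/2$ balls centered near $e_d$ and $s/2$ near $-e_d$ that cover $p_t$ exactly $s/2+F(p_t)$ times.

Put $h=\lceil1/\epsilon\rceil$, and write $k=(2h+1)s/2+r$ with $s$ even and $0\le r\le2h$. Let $M=\lfloor n/(s+r)\rfloor$.

If $M\le2h$, then $2k\le n\le2k+O(h^2)$. In this case use a single copy of the construction, built with $2k$ in place of $s$.

Otherwise, put $M$ copies at equally spaced points of a circle of radius $\varrho$, with the axis $e_d$ of each copy tangent to the circle. A unit ball centered one unit along a tangent cuts out an arc that starts at the point of tangency and has angle $2\arctan(1/\varrho)$. Choose $\varrho$ to make this angle $(h+\frac14)2\pi/M$, which is less than $\pi$.

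Each copy then lies inside exactly $hs$ balls of other copies and outside the rest. For each copy, add $r$ balls centered outside the circle that contain this copy and no other. The point $p_t$ of each copy is now covered $k+F(p_t)$ times, so all $Mm$ points are shattered.

Place any unused tuples far away. In both cases we have shattered at least $(d-1-O(\epsilon))n\log k$ points, for $k$ large. Since $\epsilon$ is arbitrary, the theorem follows. ∎

## 6 RELATED WORK

The coverage model is from [1]. The bound $O(dn\log n)$ comes from the counting arguments of [3, 4]. Csikós, Mustafa and Kupavskii [7] matched it for unions of half-spaces when $d\ge4$, so we claim no novelty for that case of Theorem 7. Sakurai [23] proved lower bounds of the same order for threshold networks with one hidden layer. Those networks have adjustable output weights, whereas coverage gives every tuple weight one.

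Counting small traces to remove a logarithm is familiar from $\varepsilon$-nets [21]. The count in Lemma 4 is in the spirit of random constructions for unions of concepts [10].

The work closest to Lemma 6 is by Cao, Xiao and Zhao [5]. They realize the dyadic system of Pach and Tardos [22] in $\mathbb R^3$ with balls of nearly equal radii, and note that their proof does not give equal radii. Coverage requires equal radii.

Section 5 borrows several general ideas. Its reweighting resembles stochastic localization [11], its induction on the size of $S$ follows the pattern of Kim and Vu [19], and its ideal walk is a discrete form of Föllmer's entropy-minimizing drift [13]. For the related problem of $\varepsilon$-nets for lines, see [2, 17].

## 7 EXTENSIONS AND FUTURE WORK

**Remaining constants.** We have not determined the leading constant for bounded $k$, for $k>n/2$, or for $d\ge3$ with $k\le n^{1-\Omega(1)}$.

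**Uniform queries.** Our sample lower bounds concern worst-case query distributions. The algorithm of [1] draws its queries uniformly and may need fewer.

## 8 CONCLUSION

We determined the order of the VC-dimension of uncovered regions for every threshold and every $d\ge2$. The threshold enters through $\min\{k,n-k+1\}$ in the plane and through $n-k+1$ in three dimensions, and it does not affect the order for $d\ge4$. For $k\le n/2$ tending to infinity, the counting bounds are asymptotically exact in the plane, and in every fixed dimension $d\ge2$ when $k=n^{1-o(1)}$.
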